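\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Lambda-Policy Iteration with Randomization without Commutativity:\\ Global Convergence and the Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\lambda$-policy iteration with randomization in monotone contractive models with arbitrary state and policy spaces. The known convergence theorem for these models requires a special initial function and a commutation property of the policy operators. We determine exactly when both requirements can be removed. If value iteration steps are taken with probability $p$, then the algorithm converges with probability one, on every model of modulus $\alpha$ and from every initial function, if and only if $\alpha^p\rho^{1-p}<1$. Here $\rho$ is the spectral radius of an explicit $2\times2$ matrix depending on $\alpha$ and $\lambda$. The same matrix gives the exact worst-case convergence rate. Below the resulting threshold for $p$, the iterates can diverge exponentially, even with finitely many states and unique greedy policies. Under a one-sided form of commutation, which holds in all convex models, convergence is global for every $p$.
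\end{abstract}

\section{Introduction}

The $\lambda$-policy iteration method ($\lambda$-PI) of \citet{BI96} connects temporal-difference learning with value iteration (VI) and policy iteration. It evaluates a greedy policy by a geometrically weighted average of the iterates of its operator. In discounted Markov decision problems these operators are affine, and the method converges from every initial function \citep{BI96,S13}. Abstract dynamic programming (DP) also admits nonlinear policy operators. For that setting, \citet[Section 2.5.3]{B18} considered $\lambda$-PI with randomization ($\lambda$-PIR), in which a coin toss decides between a VI step and a $\lambda$-step, and proved convergence for contractive models with finitely many policies. \citet{LJM20} treated infinitely many policies. Their theorem assumes that the model is monotone, that each policy operator commutes with its $\lambda$-average, and that the initial function satisfies $TJ_0\le J_0$. They remove the last condition for models with a linear structure. Subsequent work has weakened the contraction hypothesis \citep{BBP21,BC24}; the convergence proof of \citet{BC24} still uses both commutation and the initial condition. Commutation is not needed for optimistic policy iteration, which uses a single iterate in place of an average; see \citet[Section 2.5.1]{B18} and, under more general discounting, \citet[Theorem 3.4]{PSY26}. Averaging, however, can destroy the inequality $TJ\le J$ on which such analyses rest. To our knowledge, it has not been determined whether $\lambda$-PIR converges in general monotone contractive models.

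This paper answers that question. Its contributions are the following.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] We prove convergence with neither commutation nor an initial condition whenever the probability of a VI step exceeds an explicit number $p_c(\alpha,\lambda)<1$. The error bound holds on every sample path (Theorem~\ref{thm:main}). For $\alpha\le2/3$ we have $p_c=0$.
\item[(2)] We show that the threshold and the rate are exact. Convergence can fail at the threshold, and below it there is a finite-state model on which the algorithm diverges with probability one (Theorem~\ref{thm:sharp}).
\item[(3)] For arbitrary probabilities, we remove the initial condition from the theorem of \citet{LJM20} and weaken commutation to an inequality (Corollary~\ref{cor:convex}).
\end{itemize}
Following the Bellman residual together with the distance to the optimum is a familiar technique \citep{S13,B18}. Bounding the distances between all pairs of iterates of an averaged scheme, and attaining those bounds in a sup-norm space, is an idea from the study of Krasnosel'ski\u{\i}--Mann iterations \citep{CSV14,BC18}. Here the operator changes with the policy, and one model must serve for all outcomes of the coin tosses.

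Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:one} estimates a single step, and Section~\ref{sec:conv} derives the convergence results. Section~\ref{sec:sharp} constructs the worst-case models, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We use the framework of \citet{B18}, in the form adopted by \citet{LJM20}.

\subsection{Contractive models}

Let $X$ be a set of states, let $U(x)$ be the nonempty set of controls at $x$, and let $\mathcal M=\prod_{x\in X}U(x)$ be the set of policies. Fix a positive weight $v$ on $X$ and put
\[
\|J\|=\sup_{x\in X}\frac{|J(x)|}{v(x)},\qquad \|J\|_+=\sup_{x\in X}\frac{\max\{J(x),0\}}{v(x)}.
\]
The functions with $\|J\|<\infty$ form a Banach space $\mathcal B(X)$. The functional $\|\cdot\|_+$ is monotone, subadditive and positively homogeneous. A model is specified by real numbers $H(x,u,J)$, which define
\[
(T_\mu J)(x)=H(x,\mu(x),J),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).
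\]
A policy $\mu$ is \emph{greedy} at $J$ if $T_\mu J=TJ$. Throughout, $\alpha\in(0,1)$.

\begin{assum}[Well-posedness]\label{a:well}
The operators $T$ and $T_\mu$, $\mu\in\mathcal M$, map $\mathcal B(X)$ into itself.
\end{assum}
\begin{assum}[Uniform contraction]\label{a:con}
Every $T_\mu$ is $\alpha$-Lipschitz for $\|\cdot\|$.
\end{assum}
\begin{assum}[Monotonicity]\label{a:mon}
Every $T_\mu$ preserves the pointwise order.
\end{assum}
\begin{assum}[Attainability]\label{a:att}
Every $J\in\mathcal B(X)$ has a greedy policy.
\end{assum}

We call a model satisfying Assumptions~\ref{a:well}--\ref{a:att} an \emph{$\alpha$-model}. Its operator $T$ is an $\alpha$-contraction, whose fixed point is denoted by $J^*$. The following reformulation is standard.

\begin{lemma}\label{lem:plus}
Under Assumption~\ref{a:well}, Assumptions~\ref{a:con} and \ref{a:mon} together are equivalent to
\begin{equation}\label{eq:plus}
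\|T_\mu J-T_\mu J'\|_+\le\alpha\|J-J'\|_+,\qquad J,J'\in\mathcal B(X),\ \mu\in\mathcal M.
\end{equation}
In that case $T$ satisfies the same inequality.
\end{lemma}
\begin{proof}
Let $t=\|J-J'\|_+$. The two assumptions give $T_\mu J\le T_\mu(J'+tv)\le T_\mu J'+\alpha tv$. This proves \eqref{eq:plus}, and taking the infimum over $\mu$ proves it for $T$. Conversely, \eqref{eq:plus} gives monotonicity when $t=0$, and gives contraction when it is applied in both orders.
\end{proof}

\subsection{$\lambda$-PIR}

Fix $\lambda\in(0,1)$; the case $\lambda=0$ is VI. The $\lambda$-operator is
\[
T_\mu^{(\lambda)}J=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T_\mu^\ell J.
\]
The series converges in norm because the sequence $T_\mu^\ell J$ is bounded. Given $J_0$ and probabilities $p_k\in(0,1)$, the algorithm selects a policy $\mu^k$ greedy at $J_k$ and, using independent coin tosses, sets
\begin{equation}\label{eq:alg}
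J_{k+1}=\begin{cases}
T_{\mu^k}J_k&\text{with probability }p_k\quad\text{(a VI step)},\\
T^{(\lambda)}_{\mu^k}J_k&\text{with probability }1-p_k\quad\text{(a $\lambda$-step)}.
\end{cases}
\end{equation}
A \emph{schedule} is any sequence of outcomes of the tosses, and $n_k$ is the number of $\lambda$-steps among the first $k$ steps. A \emph{greedy rule} assigns to each $J$ a policy greedy at $J$. The result to be improved is the following.

\begin{theorem}[\citealp{LJM20}]\label{thm:old}
Suppose that an $\alpha$-model satisfies $T_\mu T_\mu^{(\lambda)}=T_\mu^{(\lambda)}T_\mu$ for every $\mu$, and that $TJ_0\le J_0$. Then $\|J_k-J^*\|\to0$ with probability one.
\end{theorem}

\section{One-step bounds for $T_\mu^{(\lambda)}$}\label{sec:one}

We measure a function by two numbers,
\[
r(J)=\|J-J^*\|_++\|J^*-J\|_+,\qquad s(J)=\|TJ-J\|_+.
\]
The first dominates $\|J-J^*\|$, and the second vanishes exactly when $TJ\le J$. For $r,s\ge0$ and integers $\ell,m\ge0$, let
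\begin{equation}\label{eq:d}
d_{r,s}(\ell,m)=\begin{cases}
s\sum_{i=m}^{\ell-1}\alpha^i,&\ell\ge m,\\
\alpha^\ell r,&\ell<m.
\end{cases}
\end{equation}
Note that $d_{r,s}(\ell+1,m+1)=\alpha d_{r,s}(\ell,m)$. We begin with an arbitrary average of iterates, written as an expectation over a random depth, and then specialize to geometric weights.

\begin{lemma}\label{lem:step}
In an $\alpha$-model, let $\mu$ be greedy at $J$. Let $L,L'$ be independent, identically distributed positive integers, and put $J'=\E\,T_\mu^LJ$ and $d=d_{r(J),s(J)}$. Then
\[
r(J')\le\alpha r(J)+\E\,d(L,1),\qquad s(J')\le\alpha\,\E\,d(L,L'-1).
\]
\end{lemma}
\begin{proof}
Write $Y_\ell=T_\mu^\ell J$, so that $Y_0=J$ and $Y_1=TJ$. Since $J^*-Y_{\ell+1}\le TJ^*-TY_\ell$, Lemma~\ref{lem:plus} gives
\begin{equation}\label{eq:below}
\|J^*-Y_\ell\|_+\le\alpha^\ell\|J^*-J\|_+.
\end{equation}
We claim that
\begin{equation}\label{eq:pair}
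\|Y_\ell-Y_m\|_+\le d(\ell,m),\qquad \ell,m\ge0.
\end{equation}
For $\ell\ge m$, sum the inequalities $\|Y_{i+1}-Y_i\|_+\le\alpha^is(J)$. For $\ell<m$, use \eqref{eq:plus} and \eqref{eq:below} to obtain
\[
\|Y_\ell-Y_m\|_+\le\alpha^\ell\|J-Y_{m-\ell}\|_+
\le\alpha^\ell\big(\|J-J^*\|_++\|J^*-Y_{m-\ell}\|_+\big)\le\alpha^\ell r(J).
\]
By \eqref{eq:pair},
\[
\|J'-J^*\|_+\le\|TJ-J^*\|_++\E\|Y_L-Y_1\|_+\le\alpha\|J-J^*\|_++\E\,d(L,1).
\]
By \eqref{eq:below}, $\|J^*-J'\|_+\le\alpha\|J^*-J\|_+$. Adding these two bounds proves the first assertion. For the second, observe that
\[
TJ'-J'\le T_\mu J'-J'=\E\big(T_\mu J'-T_\mu Y_{L'-1}\big).
\]
Hence $s(J')\le\alpha\E\|J'-Y_{L'-1}\|_+\le\alpha\E\|Y_L-Y_{L'-1}\|_+$, and \eqref{eq:pair} applies again.
\end{proof}

Define
\begin{equation}\label{eq:A}
A=\begin{pmatrix}
\alpha&\dfrac{\alpha\lambda}{1-\alpha\lambda}\\[3mm]
\dfrac{\alpha^2\lambda^2(1-\lambda)}{1-\alpha\lambda^2}&
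\dfrac{\alpha(1-\lambda)}{(1-\alpha\lambda)(1-\alpha\lambda^2)}
\end{pmatrix}.
\end{equation}
The \emph{step matrix} $B$ is $\alpha I$ for a VI step and $A$ for a $\lambda$-step. The corresponding depth satisfies $L=1$ in the first case and $\mathbb P(L>i)=\lambda^i$, $i\ge0$, in the second.

\begin{corollary}\label{cor:matrix}
For either kind of step and all $r,s\ge0$,
\begin{equation}\label{eq:identity}
\begin{pmatrix}\alpha r+\E\,d_{r,s}(L,1)\\ \alpha\E\,d_{r,s}(L,L'-1)\end{pmatrix}
=B\begin{pmatrix}r\\s\end{pmatrix}.
\end{equation}
Consequently, in an $\alpha$-model, $(r(J_{k+1}),s(J_{k+1}))^\top\le B\,(r(J_k),s(J_k))^\top$ componentwise.
\end{corollary}
\begin{proof}
For a VI step, $d_{r,s}(1,1)=0$ and $d_{r,s}(1,0)=s$. For a $\lambda$-step, $\E\,d_{r,s}(L,1)=s\sum_{i\ge1}(\alpha\lambda)^i$, and
\begin{align*}
\E\,d_{r,s}(L,L'-1)
&=r\sum_{\ell\ge1}\alpha^\ell\,\mathbb P(L=\ell)\mathbb P(L'>\ell+1)
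+s\sum_{i\ge0}\alpha^i\,\mathbb P(L>i)\mathbb P(L'\le i+1)\\
&=r\,\frac{\alpha\lambda^2(1-\lambda)}{1-\alpha\lambda^2}
+s\Big(\frac1{1-\alpha\lambda}-\frac{\lambda}{1-\alpha\lambda^2}\Big).
\end{align*}
This gives \eqref{eq:identity}. The last assertion is Lemma~\ref{lem:step}.
\end{proof}

The entry $A_{21}$ allows a positive residual to appear when there was none before. The next example shows that this does happen.

\begin{exmp}
Take three states, one policy, $v\equiv1$, and
\[
TJ=\big(0,\ \alpha J(1),\ \alpha\min\{J(2),\alpha(1-\lambda)\}\big).
\]
For $J=(1,1,1)$ we have $TJ\le J$. A $\lambda$-step produces
$J'=(0,\alpha(1-\lambda),\alpha^2(1-\lambda)(1-\lambda^2))$, and $(TJ'-J')(3)=\alpha^2\lambda^2(1-\lambda)>0$.
\end{exmp}

\section{Convergence of $\lambda$-PIR}\label{sec:conv}

The larger eigenvalue of $A$ is
\[
\rho=\tfrac12\Big(\alpha+A_{22}+\sqrt{(\alpha-A_{22})^2+4A_{12}A_{21}}\Big)>\alpha.
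\]
It has the left eigenvector $(1,\kappa)$, where $\kappa=(\rho-\alpha)/A_{21}>0$. Put
\[
G_k=\alpha^{k-n_k}\rho^{n_k},\qquad p_c(\alpha,\lambda)=\frac{\max\{0,\log\rho\}}{\log(\rho/\alpha)}\in[0,1).
\]

\begin{theorem}\label{thm:main}
Let $\alpha,\lambda\in(0,1)$.
\begin{itemize}
\item[(a)] For every $\alpha$-model, every $J_0\in\mathcal B(X)$, every schedule and every choice of greedy policies,
\begin{equation}\label{eq:main}
\begin{split}
\|J_k-J^*\|&\le\alpha^{k-n_k}\big[(A^{n_k})_{11}\,r(J_0)+(A^{n_k})_{12}\,s(J_0)\big]\\
&\le G_k\big(r(J_0)+\kappa s(J_0)\big).
\end{split}
\end{equation}
\item[(b)] Algorithm \eqref{eq:alg} converges in norm to $J^*$ with probability one, for all $\alpha$-models, initial functions and greedy rules, if and only if $G_k\to0$ with probability one.
\item[(c)] The condition in (b) holds if $\liminf_k k^{-1}\sum_{i<k}p_i>p_c$. For a constant probability $p_k=p\in(0,1)$, it holds if and only if $p>p_c$. In that case, with probability one,
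\[
\limsup_{k\to\infty}\|J_k-J^*\|^{1/k}\le\alpha^p\rho^{1-p}<1.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The matrices $\alpha I$ and $A$ are nonnegative and commute, so Corollary~\ref{cor:matrix} gives
\[
(r(J_k),s(J_k))^\top\le\alpha^{k-n_k}A^{n_k}(r(J_0),s(J_0))^\top.
\]
The first coordinate yields the first inequality in \eqref{eq:main}. Multiplying the right side by $(1,\kappa)$ yields the second. This proves (a) and sufficiency in (b). Necessity in (b) follows from Theorem~\ref{thm:sharp}(b) below, whose proof uses only part (a) of the present theorem.

By the strong law of large numbers for bounded independent variables, with probability one,
\[
\frac1k\log G_k=\log\rho-\log(\rho/\alpha)\,\frac1k\sum_{i<k}p_i+o(1).
\]
This proves the sufficient conditions and the rate in (c). If $p_k=p$ and $0<p\le p_c$, then $\log G_k$ is a nondegenerate random walk with bounded increments of nonnegative mean. Its upper limit is $+\infty$ with probability one, so the condition in (b) fails.
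\end{proof}

For some models no restriction on the probabilities is needed. The following result contains Theorem~\ref{thm:old}. Its proof extends the usual argument for affine operators.

\begin{corollary}\label{cor:convex}
Suppose that an $\alpha$-model satisfies
\begin{equation}\label{eq:sub}
T_\mu(T_\mu^{(\lambda)}J)\le T_\mu^{(\lambda)}(T_\mu J),\qquad\mu\in\mathcal M,\ J\in\mathcal B(X).
\end{equation}
This holds in particular if each $H(x,u,\cdot)$ is convex. Then, for every $J_0$, every schedule and every choice of greedy policies,
\[
\|J_k-J^*\|\le\alpha^k\Big(r(J_0)+\frac{s(J_0)}{1-\alpha}\Big).
\]
\end{corollary}
\begin{proof}
For convex $H(x,u,\cdot)$, \eqref{eq:sub} is Jensen's inequality, which extends from finite to countable averages by norm continuity. Now use the notation of Lemma~\ref{lem:step} and its proof. For both kinds of step, $TJ'-J'\le\E(Y_{L+1}-Y_L)$, so $s(J')\le s(J)\,\E\alpha^L$. The lemma also gives
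\[
r(J')\le\alpha r(J)+s(J)\,\frac{\alpha-\E\alpha^L}{1-\alpha}.
\]
Thus each step multiplies $r+s/(1-\alpha)$ by at most $\alpha$.
\end{proof}

\begin{exmp}
If $\alpha\le2/3$, then $\rho<1$ for every $\lambda$, so every schedule converges geometrically. Indeed, the entries of $A$ increase with $\alpha$, so it suffices to take $\alpha=2/3$. The determinant of $I-A$ has the sign of
\[
(1-\alpha)\big(1-\alpha-\alpha\lambda^2(1-\alpha\lambda)\big)-\alpha^3\lambda^3(1-\lambda)\ge\tfrac1{27}-\tfrac1{32}>0.
\]
Since the smaller eigenvalue of $A$ is below $\alpha$, this implies $\rho<1$. For larger $\alpha$, most steps may have to be VI steps. At $\alpha=0.95$, the values $\lambda=0.1,\ 0.5,\ 0.9$ give $\rho\approx0.981,\ 1.453,\ 3.559$ and $p_c\approx0,\ 0.879,\ 0.961$, respectively.
\end{exmp}

\begin{remark}\label{rem:nonmon}
A cruder estimate survives without Assumption~\ref{a:mon}. Summing the bounds $\|Y_{i+1}-Y_i\|\le\alpha^i(1+\alpha)\|J-J^*\|$ over $1\le i<L$ shows that a $\lambda$-step multiplies the error by at most
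\[
\beta=\alpha+\frac{(1+\alpha)\alpha\lambda}{1-\alpha\lambda}=\frac{\alpha(1+\lambda)}{1-\alpha\lambda}.
\]
Hence $\alpha^p\beta^{1-p}<1$ suffices for global convergence with probability one. \citet{WS23} use estimates of this kind for policy iteration with lookahead.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

We now build models in which the inequalities of Lemma~\ref{lem:step} are nearly equalities at successive steps. A cycle of states carries the error. Further layers of states realize the distances \eqref{eq:pair} and turn them into a positive residual, which the next greedy policy feeds back into the cycle. In this section $v\equiv1$.

\subsection{A finite-state model}

For a nonempty finite set $E$, let $\mathcal L(E)$ consist of the functions $f:\R^E\to\R$ such that
\[
f(0)=0,\qquad f(Y)-f(Z)\le\alpha\|Y-Z\|_+\quad\text{for all }Y,Z.
\]
These functions are monotone and $\alpha$-Lipschitz. The next lemma lets finitely many states operate at every scale.

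\begin{lemma}\label{lem:net}
For each $\varepsilon\in(0,1)$ there is a finite set $\mathcal F(E,\varepsilon)\subset\mathcal L(E)$ with the following property. For all $f\in\mathcal L(E)$ and $R>0$, some $g\in\mathcal F(E,\varepsilon)$ satisfies $|g-f|\le\varepsilon R$ on $[0,R]^E$.
\end{lemma}
\begin{proof}
Choose an integer $b$ with $\delta=2^{-b}\le\varepsilon/4$. By the Arzel\`a--Ascoli theorem, some finite $\mathcal G\subset\mathcal L(E)$ approximates every member of $\mathcal L(E)$ within $\delta$ on $[0,1]^E$. For $h\in\mathcal G$, put $\bar h=\min\{1,\max\{h-\delta,0\}\}$. This function belongs to $\mathcal L(E)$, vanishes on $[0,\delta]^E$, and is within $\delta$ of $h$ on $[0,1]^E$. Let $\mathcal F(E,\varepsilon)$ consist of the functions
\[
g_{h,i}(Y)=\sup_{j\in i+b\mathbb Z}2^j\bar h(2^{-j}Y),\qquad h\in\mathcal G,\quad 0\le i<b.
\]
Each term belongs to $\mathcal L(E)$ and is at most $\alpha\|Y\|_+$, so $g_{h,i}\in\mathcal L(E)$.

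Given $f$ and $R$, choose $j$ with $R\le2^j<2R$. Choose $h$ within $\delta$ of $Y\mapsto2^{-j}f(2^jY)$ on $[0,1]^E$, and let $i\equiv j\pmod b$. On $[0,R]^E$, the terms of $g_{h,i}$ with index above $j$ vanish, and those with index below $j$ lie in $[0,\delta2^j]$. The term with index $j$ is within $2\delta2^j$ of $f$. Since $f\ge0$ on this cube, $|g_{h,i}-f|\le2\delta2^j\le\varepsilon R$.
\end{proof}

Fix $\eta>0$. Choose an integer $q\ge1$, then $\varepsilon\in(0,1)$, and then an integer $N\ge2$, such that
\begin{equation}\label{eq:param}
\lambda^q+2q\varepsilon\le(1-\alpha)\eta,\qquad\alpha^N<\min\{\varepsilon,(1-\alpha)^2\}.
\end{equation}
Every sufficiently large $N$ is admissible.

\paragraph{States.} Let $X_0=\{a_0,\dots,a_{N-1}\}$, with the indices of the $a_j$ read modulo $N$. Obtain $X_{i+1}$ from $X_i$ by adding one new state for each member of $\mathcal F(X_i,\varepsilon)$, and write $g_x$ for the function associated with the new state $x$. Put $X=X_{Nq}$, and define $F:\R^X\to\R^X$ by
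\[
(FY)(a_j)=\alpha Y(a_{j-1}),\qquad (FY)(x)=g_x(Y|_{X_i})\quad\text{for }x\in X_{i+1}\setminus X_i.
\]

\paragraph{Controls.} Let $U(x)=\{*\}\cup\R^X$, and set
\begin{equation}\label{eq:H}
H(x,*,Y)=(FY)(x),\qquad H(x,Z,Y)=(FZ)(x)+\alpha\|Y-Z\|_+.
\end{equation}
The second expression is a one-sided version of the Lipschitz majorant of \citet{M34}. Every coordinate of $F$ lies in $\mathcal L(X)$, so $H(x,Z,Y)\ge(FY)(x)$, with equality when $Z=Y$. By Lemma~\ref{lem:plus}, this is an $\alpha$-model, with $T=F$ and $J^*=0$.

\paragraph{Greedy rule.} For $0\le j<N$, let $\mathcal C_j$ be the set of nonzero $J\ge0$ satisfying
\[
J(a_j)=\|J\|,\qquad J(a_{j+i})\le\frac{\alpha^i\|J\|}{1-\alpha}\quad(1\le i<N),
\]
and put $\mathcal C_N=\mathcal C_0$. The sets $\mathcal C_0,\dots,\mathcal C_{N-1}$ are disjoint: membership in two of them would give $\alpha^i\ge1-\alpha$ and $\alpha^{N-i}\ge1-\alpha$ for some $i$, contrary to \eqref{eq:param}. Let $S_j=X_{jq}\setminus X_0$. At $J\in\mathcal C_j$, $0\le j<N$, select the greedy policy
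\begin{equation}\label{eq:rule}
\mu(x)=\begin{cases}J,&x\in S_j\cup\{a_{j+1}\},\\ *,&\text{otherwise}.\end{cases}
\end{equation}
At every other $J$, select $*$ at all states. For $J\in\mathcal C_j$, define
\[
\sigma(J)=\max\big(\{0\}\cup\{(TJ-J)(x):x\in S_j\}\big)\in[0,\|J\|].
\]

\begin{lemma}\label{lem:lower}
Let $J\in\mathcal C_j$ with $0\le j<N$. Let $J'$ result from one step with policy \eqref{eq:rule} and step matrix $B$. Write $r=\|J\|$ and $\sigma=\sigma(J)$. Then $J'\in\mathcal C_{j+1}$ and
\begin{align}
B_{11}r+B_{12}\sigma&\le\|J'\|\le r/(1-\alpha),\label{eq:lowr}\\
B_{21}r+B_{22}\sigma-\eta r&\le\sigma(J')\qquad\text{if }j\le N-2.\label{eq:lows}
\end{align}
\end{lemma}
\begin{proof}
Put $R=r/(1-\alpha)$, $d=d_{r,\sigma}$ and $Y_\ell=T_\mu^\ell J$. Then $J'=\E Y_L$, $0\le d\le R$, and $Y_\ell\ge0$.

\emph{Step 1: $J'$ belongs to $\mathcal C_{j+1}$.} For $\ell\ge1$, let
\begin{equation}\label{eq:y}
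y_\ell=Y_\ell(a_{j+1})=\alpha r+\alpha\|Y_{\ell-1}-J\|_+.
\end{equation}
At every state, $Y_\ell(x)\le(TJ)(x)+\alpha\|Y_{\ell-1}-J\|_+\le y_\ell$. Hence $\|Y_\ell\|=y_\ell$. Since $y_1=\alpha r$ and $y_{\ell+1}\le\alpha r+\alpha y_\ell$, we obtain $\alpha r\le y_\ell\le\alpha R$. Thus $J'$ and all the $Y_\ell$ lie in $[0,R]^X$, and
\[
\|J'\|=J'(a_{j+1})=\E y_L\ge\alpha r.
\]
For $2\le i\le N$ we have $Y_\ell(a_{j+i})=\alpha Y_{\ell-1}(a_{j+i-1})$. Induction on $\ell$, starting from $J\in\mathcal C_j$, therefore gives
\begin{equation}\label{eq:ring}
Y_\ell(a_{j+i})\le\alpha^iR,\qquad\ell\ge1,\quad1\le i\le N.
\end{equation}
It follows that $J'(a_{j+1+i})\le\alpha^{i+1}R\le\alpha^i\|J'\|/(1-\alpha)$ for $1\le i<N$, as required.

\emph{Step 2: the error.} Write $|Y|_m=\big\|\,Y|_{X_{jq+m}}\big\|_+$ for $0\le m<q$. If $\sigma>0$, choose $x\in S_j$ with $(TJ-J)(x)=\sigma$. By \eqref{eq:H} and \eqref{eq:rule},
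\[
(Y_{\ell+1}-J)(x)=\sigma+\alpha\|Y_\ell-J\|_+\ge\sigma+\alpha(Y_\ell-J)(x).
\]
Thus $(Y_\ell-J)(x)\ge d(\ell,0)$ for all $\ell$. Consequently,
\begin{equation}\label{eq:base}
|Y_\ell-Y_0|_0\ge d(\ell,0)\quad(\ell\ge0),\qquad |J'-Y_0|_0\ge\E\,d(L,0).
\end{equation}
These inequalities are trivial if $\sigma=0$. Now \eqref{eq:y} gives $y_\ell\ge\alpha r+d(\ell,1)$. Averaging and using \eqref{eq:identity} completes the proof of \eqref{eq:lowr}.

\emph{Step 3: the distances.} We prove by induction on $m<q$ that
\begin{equation}\label{eq:ind}
|Y_\ell-Y_m|_m\ge d(\ell,m)-2m\varepsilon R\quad(\ell\ge0),\qquad
|J'-Y_m|_m\ge\E\,d(L,m)-2m\varepsilon R.
\end{equation}
The case $m=0$ is \eqref{eq:base}. Let $m\ge1$. Since $Y_{m-1}\ge0$, the function $f(Y)=\alpha|Y-Y_{m-1}|_{m-1}$ belongs to $\mathcal L(X_{jq+m-1})$. By Lemma~\ref{lem:net}, there is a state $x\in X_{jq+m}\setminus X_{jq+m-1}$ with $|(FY)(x)-f(Y)|\le\varepsilon R$ on $[0,R]^X$. At this state $\mu(x)=*$. For every $\ell\ge1$, the induction hypothesis gives
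\[
(Y_\ell-Y_m)(x)\ge\alpha|Y_{\ell-1}-Y_{m-1}|_{m-1}-2\varepsilon R\ge d(\ell,m)-2m\varepsilon R.
\]
The state $x$ does not depend on $\ell$, so averaging gives the second inequality in \eqref{eq:ind}. For the remaining case $\ell=0$, use \eqref{eq:ring} with $i=N$:
\[
(Y_0-Y_m)(a_j)\ge r-\alpha^NR\ge d(0,m)-\varepsilon R.
\]

\emph{Step 4: the residual.} Let $j\le N-2$. By subadditivity, the function
\[
f(Y)=\alpha|J'|_{q-1}-\alpha|J'-Y|_{q-1}
\]
belongs to $\mathcal L(X_{jq+q-1})$. Choose $x\in X_{jq+q}\setminus X_{jq+q-1}$ with $|(FY)(x)-f(Y)|\le\varepsilon R$ on $[0,R]^X$. Then $x\in S_{j+1}$ and $\mu(x)=*$, so
\begin{align*}
\sigma(J')&\ge(FJ')(x)-\E(FY_{L'-1})(x)\\
&\ge\alpha\E|J'-Y_{L'-1}|_{q-1}-2\varepsilon R\\
&\ge\alpha\E\big[d(L,L'-1)\mathbf 1_{\{L'\le q\}}\big]-2q\varepsilon R\\
&\ge\alpha\E\,d(L,L'-1)-(\lambda^q+2q\varepsilon)R.
\end{align*}
The third line uses \eqref{eq:ind} and $|\cdot|_{q-1}\ge|\cdot|_m$. The fourth uses $d\le R$ and $\mathbb P(L'>q)\le\lambda^q$. Now \eqref{eq:identity} and \eqref{eq:param} give \eqref{eq:lows}.
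\end{proof}

\begin{lemma}\label{lem:block}
Let $K\ge1$ be an integer and let $\theta\in(0,1)$. The parameters can be chosen so that $K$ divides $N$ and the following holds. If $J_0\in\mathcal C_j$, where $0\le j<N$ and $K$ divides $j$, then for every schedule
\[
\|J_k\|\ge\theta\,\alpha^{k-n_k}(A^{n_k})_{11}\|J_0\|,\qquad0\le k\le K.
\]
\end{lemma}
\begin{proof}
Let $\Gamma\ge1/(1-\alpha)$ bound the row sums of $A$. Choose $\eta$ with $\eta K\Gamma^K\le(1-\theta)\alpha^K$, and choose $N$ divisible by $K$. Let $B_i$ be the matrix of step $i$. Inequality \eqref{eq:lowr} applies at every step. Inequality \eqref{eq:lows} applies at steps $i\le K-2$, because then $j+i\le N-2$. Iterating them, with $\sigma(J_0)\ge0$ and $\|J_i\|\le\Gamma^i\|J_0\|$, gives
\begin{align*}
\|J_k\|&\ge(B_{k-1}\cdots B_0)_{11}\|J_0\|-\eta\sum_{i=0}^{k-2}(B_{k-1}\cdots B_{i+1})_{12}\|J_i\|\\
&\ge\big(\alpha^{k-n_k}(A^{n_k})_{11}-\eta K\Gamma^K\big)\|J_0\|.
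\end{align*}
Finally, $(A^n)_{11}\ge\alpha^n$, so the first term in parentheses is at least $\alpha^K$.
\end{proof}

\subsection{Lower bounds and divergence}

The determinant
\[
\det A=\frac{\alpha^2(1-\lambda)(1-\alpha\lambda^3)}{(1-\alpha\lambda)(1-\alpha\lambda^2)}
\]
is positive, so the other eigenvalue $\rho_-$ of $A$ lies in $(0,\alpha)$. With $c=(\alpha-\rho_-)/(\rho-\rho_-)\in(0,1)$,
\begin{equation}\label{eq:c}
(A^n)_{11}=c\rho^n+(1-c)\rho_-^n\ge c\rho^n,\qquad n\ge0.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\alpha,\lambda\in(0,1)$. For each of the following statements there are an $\alpha$-model, a greedy rule, and an initial function with $TJ_0\le J_0$ for which it holds.
\begin{itemize}
\item[(a)] Given $K\ge1$ and $\theta\in(0,1)$: the state space is finite, $r(J_0)=1$, and
\[
\|J_k-J^*\|\ge\theta\,\alpha^{k-n_k}(A^{n_k})_{11}
\]
for every schedule and all $k\le K$.
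\item[(b)] The state space is countable, $\sup_{x,u}|H(x,u,0)|<\infty$, and, for every schedule, $\|J_k-J^*\|\to0$ if and only if $G_k\to0$.
\item[(c)] Given a constant probability $0<p<p_c$: the state space is finite, every function has exactly one greedy policy, and, with probability one,
\[
\liminf_{k\to\infty}\frac1k\log\|J_k-J^*\|>0.
\]
\end{itemize}
\end{theorem}

In particular, when $s(J_0)=0$, the first bound in \eqref{eq:main} is the exact supremum of the error over $\alpha$-models, for every $k$ and every schedule.

\begin{proof}
(a) Use the model of Lemma~\ref{lem:block}. Put $J_0(a_i)=\alpha^i$ for $0\le i<N$, and $J_0=1$ outside $X_0$. Then $J_0\in\mathcal C_0$, $r(J_0)=\|J_0\|=1$, and $TJ_0\le J_0$. The lemma gives the claim.

(b) For each pair of integers $K\ge1$ and $i\ge0$, take a copy of the model in (a) with $\theta=1/2$, and multiply its initial function by $2^{-i}$. The scaled function still belongs to $\mathcal C_0$. It also satisfies $TJ_0\le J_0$, because $F$ is linear on the cycle and $FJ_0\le\alpha2^{-i}$ elsewhere. In each copy, retain only the control $*$ and the controls $Z$ with all entries in $[0,1]$. Whenever \eqref{eq:rule} requests a deleted control, use $*$ instead. The operator $T$ is unchanged, and $0\le H(x,u,0)\le\alpha$. The disjoint union of these copies, each acting on its own coordinates, is therefore a countable $\alpha$-model with $J^*=0$.

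Fix a schedule and $k\ge1$, and put $\bar G_k=\max_{0\le j\le k}G_j\ge1$. Consider the copy with $K=k$ and $1/2<2^{-i}\bar G_k\le1$. Its iterates are nonnegative and, by \eqref{eq:main}, at most $1$ up to time $k$. No deleted control is requested during that time. Lemma~\ref{lem:block} and \eqref{eq:c} show that the iterates of the union satisfy
\[
\|J_k\|\ge\frac c2\,2^{-i}G_k\ge\frac c4\,\frac{G_k}{\bar G_k}.
\]
If $\|J_k\|\to0$, then $G_k=\bar G_k$ for only finitely many $k$. Thus $\bar G_k$ is eventually constant, and $G_k\to0$. The converse follows from \eqref{eq:main}.

(c) Since $0<p<p_c$, we have $p\log\alpha+(1-p)\log\rho>0$. By continuity there is $\alpha'\in(0,\alpha)$ with
\[
\gamma=p\log\alpha'+(1-p)\log\rho'>0,
\]
where $\rho'$, $c'$ and $G'_k$ denote the quantities computed from $\alpha'$. Choose $K$ with $K\gamma>\log(2/c')$. Take the $\alpha'$-model in (a) with this $K$ and $\theta=1/2$, and call its greedy rule $\phi$. By Lemma~\ref{lem:lower}, $J_k\in\mathcal C_{k\bmod N}$ for all $k$. Lemma~\ref{lem:block} therefore applies to each successive block of $K$ steps, and \eqref{eq:c} gives
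\[
\|J_k\|\ge(c'/2)^{\lceil k/K\rceil}G'_k.
\]
On the probability-one event $n_k/k\to1-p$, we obtain
\begin{equation}\label{eq:growth}
\liminf_{k\to\infty}k^{-1}\log\|J_k\|\ge\gamma-K^{-1}\log(2/c')>0.
\end{equation}

It remains to remove ties between greedy policies. Add a reference state $o$, and put $\tilde X=X\cup\{o\}$. For $Y,Z\in\R^{\tilde X}$, define $(\pi Y)(x)=Y(x)-Y(o)$ for $x\in X$, and
\[
\psi(Z,Y)=\frac1{2|\tilde X|}\sum_{x\in\tilde X}\big(\tanh Y(x)+|\tanh Y(x)-\tanh Z(x)|\big).
\]
Each summand is nondecreasing and $2$-Lipschitz in $Y(x)$, so $\psi(Z,Y)-\psi(Z,Y')\le\|Y-Y'\|_+$. Moreover, $Z=Y$ is the unique minimizer of $\psi(\cdot,Y)$. Give every state the control set $\R^{\tilde X}$, and set
\begin{align*}
\tilde H(o,Z,Y)&=\alpha'Y(o)+(\alpha-\alpha')\psi(Z,Y),\\
\tilde H(x,Z,Y)&=H\big(x,\phi(\pi Z)(x),\pi Y\big)+\tilde H(o,Z,Y),\qquad x\in X.
\end{align*}
For every $W\in\R^{\tilde X}$ we have $\|\pi W\|_++W(o)=\max_{x\in\tilde X}W(x)\le\|W\|_+$. Taking $W=Y-Y'$ shows that the new model satisfies \eqref{eq:plus} with modulus $\alpha$.

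At $Z=Y$, the term involving $H$ is minimal because $\phi$ is greedy, and the term involving $\psi$ is uniquely minimal. Hence the only greedy policy at $Y$ uses the control $Y$ at every state. The operator $\tilde T_Z$ of the policy with constant control $Z$ satisfies $\pi\tilde T_Z=T_{\phi(\pi Z)}\pi$. Since $\pi$ is linear, the same identity holds for the $\lambda$-operators. Thus $\pi\tilde J_0=J_0$ implies $\pi\tilde J_k=J_k$ for every $k$ and every schedule. In particular, $\|\tilde J_k\|\ge\|J_k\|/2$, and \eqref{eq:growth} gives exponential growth of the distance to the fixed point of $\tilde T$.

Finally, let $\hat J$ extend $J_0$ by $\hat J(o)=0$, and put $\tilde J_0=\hat J+t\mathbf1$ with $t\ge\|\tilde T\hat J-\hat J\|_+/(1-\alpha)$. Then $\pi\tilde J_0=J_0$ and $\tilde T\tilde J_0\le\tilde T\hat J+\alpha t\mathbf1\le\tilde J_0$.
\end{proof}

\begin{remark}
The costs $H(x,u,0)$ in (c) are unbounded, but the failure of convergence does not depend on this. Replace $H$ by $\min\{H,1\}$ in the $\alpha'$-model. The rule \eqref{eq:rule} remains greedy, and $J^*=0$. For $r\le1$, Step 1 of Lemma~\ref{lem:lower} remains valid with \eqref{eq:y} capped at $1$, so we still have $J_k\in\mathcal C_{k\bmod N}$. The cap has no effect on a step starting from $\|J_k\|\le1-\alpha'$. If $J_k\to0$, Lemma~\ref{lem:block} would therefore apply to all sufficiently late blocks. When $n_k/k\to1-p$, this gives \eqref{eq:growth}, a contradiction. The removal of ties preserves bounded costs, and $\pi$ maps the fixed point of $\tilde T$ to $0$, since $\pi\tilde T=T\pi$. We obtain a finite-state model with bounded costs and unique greedy policies on which the probability of convergence to the optimal cost is zero.
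\end{remark}

\section{Conclusions}\label{sec:end}

The worst-case behavior of $\lambda$-PIR over monotone contractive models is governed by the matrix \eqref{eq:A}. Above $p_c(\alpha,\lambda)$, the algorithm converges geometrically from every initial function, without any commutation property. For $0<p\le p_c$ it can fail, even when $TJ_0\le J_0$. This differs from the case of finitely many policies, where any fixed positive probability of a VI step suffices. The counterexamples have many states, and by Corollary~\ref{cor:convex} their policy operators cannot all be convex. We leave open the smallest number of states that permits divergence, and the exact threshold without monotonicity, for which Theorem~\ref{thm:sharp} and Remark~\ref{rem:nonmon} give lower and upper bounds.

\end{document}
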